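\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,amsmath,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\title{A short proof of operator approximation for weak solutions\\ to the Navier-Stokes equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives an elementary proof of the approximation theorems of Wang and Yu for the operator that sends initial data to Leray-Hopf solutions. We use two facts: the indicator of a closed orthant is a pointwise limit of ReLU networks of fixed size, and a finite measure is determined by its values on orthants. In 3D the argument applies to every Borel choice of solutions, whether or not the initial data are low-dimensional. When the operator is Lipschitz, as it is in 2D, counting orthants gives an explicit bound on the size of the network. The depth is always three, and no universal approximation theorem is invoked.
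\end{abstract}

\section{Introduction}

Let $d=2$ or $3$, $\T^d=\R^d/2\pi\mathbb{Z}^d$ and $T,\nu>0$. We consider a velocity $u$ and a pressure $p$ governed by
\begin{equation}\label{NS}
\partial_t u+(u\cdot\nabla)u+\nabla p=\nu\Delta u,\qquad \operatorname{div}u=0\quad\text{in }\T^d\times(0,T),\qquad u|_{t=0}=u_0 .
\end{equation}
Every divergence-free datum of finite energy has a Leray-Hopf weak solution, and in 2D it has only one \cite{Tem}. In 3D no such stability theory is available, and a computer-assisted proof of nonuniqueness on $\R^3$ has been announced \cite{HWY}. It is therefore useful to have an approximation theory that asks little of the map $u_0\mapsto u$.

Wang and Yu \cite[Theorems 2.7 and 2.8]{WY} state that this map can be approximated in mean square by a ReLU network placed between a spectral encoder and decoder, for bounded data in 2D and for bounded low-dimensional data in 3D. Their argument follows the model reduction method of \cite{BHKS}. It combines Lipschitz estimates for Galerkin systems, a Monte Carlo bound for projection errors, and Yarotsky's approximation theorem \cite{Yar}.

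Qualitative results for measurable operators are known for several related architectures. In \cite[Theorem 3.1]{LMK}, Lusin's theorem reduces the problem to the theorem of Chen and Chen \cite{CC}. In \cite[Section 3.1]{Lan}, estimates for PCA projections reduce it to finite-dimensional universal approximation. For measures with compact support, \cite{BG} combines the theorems of Stone-Weierstrass, Lusin and Tietze. The most direct argument we know, and the closest to ours, is that of Galimberti \cite{Gal}, who carries the method of Cybenko \cite{Cyb} and Hornik \cite{Hor} to infinite dimensions. There, a density that annihilates all networks integrates to zero over half-spaces, and so vanishes by the uniqueness theorem for Fourier transforms of measures. The inputs and outputs are truncated afterwards. These density arguments do not bound the size of the network.

The current paper keeps the annihilator scheme and replaces half-spaces by closed orthants, at the price of a second hidden layer. The only networks we need are linear combinations of
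\begin{equation}\label{unit}
\varphi_{s,\ell}(a)=\sigma\Big(1-\ell\sum_{i=1}^n\sigma(a_i-s_i)\Big),\qquad a,s\in\R^n,\quad \ell\in\mathbb{N},\quad \sigma(\tau)=\max\{\tau,0\}.
\end{equation}
Orthants are stable under intersection, so the Fourier transform is not needed. Each involves finitely many coordinates, so there is no truncation step. Finally, the size of $\varphi_{s,\ell}$ does not depend on $\ell$, so a count of grid points replaces Yarotsky's theorem. This also removes the logarithmic factors from the depth and size in \cite[Lemma 3.5]{WY}.

Approximating indicators of boxes with two hidden layers is a standard device; see \cite{Tel,Lee} for Lebesgue measure, and \cite{VP} for localization to the cubes of a shifted grid under a general measure. Our contribution is the short argument that results from using closed orthants, for which the convergence holds at every point and no boundary layer has to be estimated.

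Section \ref{sec:setting} fixes the setting and states the two theorems. Section \ref{sec:proof} introduces step operators, shows that they approximate the solution operator and are limits of networks, and deduces the theorems. We do not treat the separate statement on sensors \cite[Theorem 2.9]{WY}.

\section{Notation, setting and main results}\label{sec:setting}

\subsection{Weak solutions}

Let $H$ be the space of divergence-free $L^2$ vector fields on $\T^d$ with mean zero. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L^2$ inner product and norm. Let $V=H\cap H^1$, normed by $\|\nabla v\|$, and let $Y=L^2(0,T;V)$.

\begin{definition}
A \emph{Leray-Hopf solution} with datum $u_0\in H$ is a field $u\in L^\infty(0,T;H)\cap Y$ that satisfies \eqref{NS} weakly against all divergence-free test fields in $C_c^\infty(\T^d\times[0,T))$, and obeys
\[
\|u(t)\|^2+2\nu\int_0^t\|\nabla u\|^2\,d\tau\le\|u_0\|^2\qquad\text{for almost every }t\in(0,T).
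\]
\end{definition}
In particular,
\begin{equation}\label{energy}
\|u\|_Y^2\le \|u_0\|^2/(2\nu).
\end{equation}

\subsection{Learning framework}

A scalar ReLU network of depth $L$ is a function
\[
f(a)=W_L\,\sigma\big(\cdots\sigma(W_1a+b_1)\cdots\big)+b_L,\qquad a\in\R^n,
\]
where $\sigma$ acts on each coordinate. As in \cite{WY}, the class $\mathcal{F}_{NN}(n,m,L,r,M)$ consists of the maps $[-M,M]^n\to\R^m$ each of whose components is a network of depth at most $L$ with at most $r$ weights and biases. Absent connections are not counted, as in \cite{Yar}, and we also omit zero biases. (Counting every entry would at most square our values of $r$.) Outside the cube a network is evaluated by the same formula, so $M$ imposes no constraint; see Remark \ref{rem:conv}.

\subsection{Encoders and decoders}

Let $(w_k)_{k\ge1}$ be the usual trigonometric orthonormal basis of $H$, made of Stokes eigenfunctions with eigenvalues $1=\lambda_1\le\lambda_2\le\cdots$. Let $(e_j)_{j\ge1}$ be any orthogonal basis of $Y$. We set
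\[
\mathcal{E}^n(x)=\big(\langle x,w_1\rangle,\dots,\langle x,w_n\rangle\big),\qquad
\mathcal{R}^m(b)=\sum_{j=1}^m b_je_j .
\]
Let $P_n$ be the orthogonal projection of $H$ onto $\operatorname{span}\{w_1,\dots,w_n\}$, and $\Pi_m$ that of $Y$ onto $Y_m=\operatorname{span}\{e_1,\dots,e_m\}$.

If the $e_j$ enumerate the fields $\cos(\pi lt/T)w_k$, $l\ge0$, $k\ge1$, then the decoder returns a finite sum $\sum_k c_k(t)w_k$. In \cite{WY} the decoder is written for such a sum at a fixed time, while the error is measured in $Y$. We state the theorems for whole trajectories, and give the fixed-time version in Remark \ref{rem:time}.

\subsection{Main results}

Fix $R>0$. The data lie in the ball $B=\{x\in X:\|x\|\le R\}$, where $X=H$ unless the following assumption is made.

\begin{assumption}[Low-dimensional data]\label{low}
$X=\operatorname{span}\{w_1,\dots,w_D\}$ for some $D\ge1$.
\end{assumption}

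Encoding dimensions are always taken to be at most $\dim X$. Let $\PP$ be a Borel probability measure on $B$. A \emph{solution operator} is a Borel map $\Psi:B\to Y$ such that $\Psi(x)$ is a Leray-Hopf solution with datum $x$. Its Lipschitz constant is denoted by $L_\Psi\in[0,\infty]$. Given $\epsilon>0$, the goal is
\begin{equation}\label{goal}
\E_{x\sim\PP}\big\|\mathcal{R}^{d_Y}\circ\Gamma_{NN}\circ\mathcal{E}^{d_H}(x)-\Psi(x)\big\|_Y^2<\epsilon .
\end{equation}
In \cite{WY} the left side is also averaged over a training sample of size $N$. Our networks, like theirs, do not depend on the sample, so \eqref{goal} gives the averaged inequality for every $N\ge1$.

In two dimensions the result reads as follows.

\begin{theorem}\label{thm:2D}
Let $d=2$, let $\Psi$ be the solution operator, and let $\epsilon>0$. Then $L_\Psi<\infty$, and there are $d_H,d_Y$ with
\begin{equation}\label{dims}
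L_\Psi^2\,\E\|x-P_{d_H}x\|^2<\frac{\epsilon}{3},\qquad
\E\|\Psi(x)-\Pi_{d_Y}\Psi(x)\|_Y^2<\frac{\epsilon}{3}.
\end{equation}
For any such $d_H,d_Y$, some $\Gamma_{NN}\in\mathcal{F}_{NN}(d_H,d_Y,3,r,R/\sqrt{d_H})$ satisfies \eqref{goal}, where
\begin{equation}\label{size}
r=(3d_H+2)\Big(2+2RL_\Psi\sqrt{3d_H/\epsilon}\Big)^{d_H}.
\end{equation}
\end{theorem}

The three-dimensional statement in \cite{WY} also refers to $L_\Psi$. We prove it whether or not this constant is finite.

\begin{theorem}\label{thm:3D}
Let $d=3$, let $\Psi$ be any solution operator, and let $\epsilon>0$.
\begin{enumerate}
\item[(a)] There are $d_H,d_Y$ and $\Gamma_{NN}\in\mathcal{F}_{NN}(d_H,d_Y,3,r,R/\sqrt{d_H})$, with $r=(3d_H+2)d_Y$, such that \eqref{goal} holds.
\item[(b)] If $L_\Psi<\infty$, then the conclusions of Theorem \ref{thm:2D} hold, including \eqref{dims} and \eqref{size}.
\end{enumerate}
Under Assumption \ref{low}, one can take $d_H=D$ in both parts.
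\end{theorem}

\begin{remark}\label{rem:conv}
One example shows that our conventions are needed. Let $k\ge2$, and let $\PP$ give mass $1/2$ to each of $\pm Rw_k$. Since $(w_k\cdot\nabla)w_k=0$, the solutions are $\pm u$ with $u=Re^{-\nu\lambda_kt}w_k$. This field has positive distance in $Y$ from the time-independent fields, so the $e_j$ must depend on time.

Moreover, an approximation that takes the same value at both data has mean square error at least $\|u\|_Y^2\ge R^2(1-e^{-2\nu T})/(2\nu)$. This happens when $d_H<k$, so the dimensions must be allowed to depend on $\PP$, as they do in the proofs of \cite{WY}. It would also happen for every $d_H\ge k$ if networks were set to zero outside $[-R/\sqrt{d_H},R/\sqrt{d_H}]^{d_H}$.
\end{remark}

\section{Approximating the solution operator}\label{sec:proof}

\subsection{Step Approximation}

For $1\le n\le\dim X$ and $s\in\R^n$, define the \emph{orthant}
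\[
Q_s=\{x\in B:\ \langle x,w_i\rangle\le s_i\ \text{ for } i=1,\dots,n\}.
\]
A \emph{step operator of type $(n,m,J)$} is a map
\begin{equation}\label{step}
\Phi=\sum_{s\in G}\one_{Q_s}\,y_s,\qquad G\subset\R^n,\quad |G|\le J,\quad y_s\in Y_m .
\end{equation}
Appending a coordinate $R$ to $s$ does not change $Q_s$. Hence each of $n,m,J$ may be increased without changing $\Phi$, and the step operators form a linear space.

We use the uniqueness lemma of measure theory \cite[Lemma 1.17]{Kal}: two finite measures that agree on a family of sets which contains the whole space and is closed under finite intersections also agree on the $\sigma$-algebra it generates.

\begin{lemma}\label{lem:dense}
The step operators are dense in the Hilbert space $L^2(\PP;Y)$.
\end{lemma}

\begin{proof}
The orthants include $B$ and are closed under finite intersections. They generate the Borel sets of the separable space $B$, because the $\sigma$-algebra they generate makes each coordinate measurable, and hence each function $x\mapsto\|x-x'\|^2=\sum_i\langle x-x',w_i\rangle^2$.

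Let $F\in L^2(\PP;Y)$ be orthogonal to all step operators. Fix $j$ and put $g=\langle F,e_j\rangle_Y$. Testing $F$ against $\one_{Q_s}e_j$ gives $\int_{Q_s}g\,d\PP=0$. Thus the finite measures $g^+d\PP$ and $g^-d\PP$ agree on orthants, and therefore on all Borel sets. So $g=0$ almost everywhere. Since $j$ was arbitrary, $F=0$.
\end{proof}

\subsection{Properties of Lipschitz Operators}

This subsection serves only the explicit choices \eqref{dims} and \eqref{size}. We first count the orthants needed for a Lipschitz operator.

\begin{lemma}\label{lem:grid}
Suppose $L_\Psi<\infty$. For all positive integers $n\le\dim X$, $m$ and $q$, there is a step operator $\Phi$ of type $(n,m,(q+1)^n)$ such that, for every $x\in B$,
\begin{equation}\label{grid}
\|\Psi(x)-\Phi(x)\|_Y^2\le\|\Psi(x)-\Pi_m\Psi(x)\|_Y^2+L_\Psi^2\|x-P_nx\|^2+\frac{4nR^2L_\Psi^2}{q^2}.
\end{equation}
\end{lemma}

\begin{proof}
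Put $\delta=2R/q$, $G=\{-R,-R+\delta,\dots,R\}^n$ and $a_i=\langle x,w_i\rangle$. The cells
\[
C_s=\{x\in B:\ s_i-\delta<a_i\le s_i\ \text{ for } i=1,\dots,n\},\qquad s\in G,
\]
partition $B$, and $P_nC_s\subset C_s$. In each nonempty cell choose $x_s$ with $P_nx_s=x_s$, and set $\Phi=\Pi_m\Psi(x_s)$ on $C_s$. For $x\in C_s$, orthogonality gives
\begin{align*}
\|\Psi(x)-\Phi(x)\|_Y^2&=\|\Psi(x)-\Pi_m\Psi(x)\|_Y^2+\|\Pi_m(\Psi(x)-\Psi(x_s))\|_Y^2,\\
\|x-x_s\|^2&\le\|x-P_nx\|^2+n\delta^2,
\end{align*}
and \eqref{grid} follows. Expanding
\[
\one_{C_s}=\prod_{i=1}^n\big(\one_{\{a_i\le s_i\}}-\one_{\{a_i\le s_i-\delta\}}\big)
\]
gives a signed sum of indicators of orthants $Q_{s'}$. Either $s'\in G$, or $s'$ has a coordinate $-R-\delta$ and $Q_{s'}$ is empty. Hence $\Phi$ has the form \eqref{step} with this $G$.
\end{proof}

The next estimate is the classical one behind uniqueness in 2D \cite[Chapter III, \S3]{Tem}. We include its proof.

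\begin{lemma}\label{lem:lip}
If $d=2$, then $L_\Psi^2\le\nu^{-1}\exp\big(c^2R^2/(2\nu^2)\big)$, where $c$ is the constant in Ladyzhenskaya's inequality $\|v\|_{L^4}^2\le c\|v\|\,\|\nabla v\|$, $v\in V$.
\end{lemma}

\begin{proof}
Let $u=\Psi(x)$, $v=\Psi(x')$ and $h=u-v$. We have $\|(u\cdot\nabla)u\|_{V'}\le\|u\|_{L^4}^2\le cR\|\nabla u\|$, and likewise for $v$. So $h\in L^2(0,T;V)$ and, by the equation, $\partial_th\in L^2(0,T;V')$. Such a function belongs to $C([0,T];H)$ and satisfies $\frac{d}{dt}\|h\|^2=2\langle\partial_th,h\rangle$ \cite[Chapter III, Lemma 1.2]{Tem}. Since $\langle(v\cdot\nabla)h,h\rangle=0$,
\begin{align*}
\frac{d}{dt}\|h\|^2+2\nu\|\nabla h\|^2=-2\langle(h\cdot\nabla)u,h\rangle
&\le2c\|\nabla u\|\,\|h\|\,\|\nabla h\|\\
&\le\nu\|\nabla h\|^2+\frac{c^2}{\nu}\|\nabla u\|^2\|h\|^2 .
\end{align*}
Gronwall's inequality and \eqref{energy} yield
\begin{equation}\label{stab}
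\|h(t)\|^2+\nu\int_0^t\|\nabla h\|^2\,d\tau\le\|x-x'\|^2\exp\Big(\frac{c^2R^2}{2\nu^2}\Big).
\end{equation}
Take $t=T$.
\end{proof}

\subsection{The Network Approximation Error}

\begin{lemma}\label{lem:net}
Let $\Phi$ be a step operator of type $(d_H,d_Y,J)$ with $\E\|\Phi(x)-\Psi(x)\|_Y^2<\epsilon$. Then \eqref{goal} holds for some $\Gamma_{NN}\in\mathcal{F}_{NN}\big(d_H,d_Y,3,(3d_H+2)J,R/\sqrt{d_H}\big)$.
\end{lemma}

\begin{proof}
The function $\varphi_{s,\ell}$ in \eqref{unit} takes values in $[0,1]$. If $a_i\le s_i$ for all $i$, then $\varphi_{s,\ell}(a)=1$. Otherwise $\varphi_{s,\ell}(a)=0$ for all large $\ell$. Write $\Phi$ as in \eqref{step}, with $y_s=\mathcal{R}^{d_Y}(b_s)$, and define
\[
\Gamma_\ell=\sum_{s\in G}\varphi_{s,\ell}\,b_s .
\]
The maps $\mathcal{R}^{d_Y}\circ\Gamma_\ell\circ\mathcal{E}^{d_H}$ are uniformly bounded and converge to $\Phi$ at every point of $B$. They therefore converge in $L^2(\PP;Y)$, and $\Gamma_\ell$ satisfies \eqref{goal} for large $\ell$.

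Each component of $\Gamma_\ell$ has depth $3$. In it, each $s\in G$ contributes at most $2d_H$ parameters to the first layer, $d_H+1$ to the second, and one to the third.
\end{proof}

\subsection{Approximation of Leray-Hopf Solutions}

By \eqref{energy}, every solution operator is bounded, and so belongs to $L^2(\PP;Y)$.

\subsubsection{2D Leray-Hopf Solutions}

\begin{proof}[Proof of Theorem \ref{thm:2D}]
Lemma \ref{lem:lip} gives $L_\Psi<\infty$, and dimensions satisfying \eqref{dims} exist by dominated convergence. Apply Lemma \ref{lem:grid} with
\[
n=d_H,\qquad m=d_Y,\qquad q=1+\big\lfloor2RL_\Psi\sqrt{3d_H/\epsilon}\big\rfloor .
\]
Each of the three terms on the right of \eqref{grid} has expectation less than $\epsilon/3$. Lemma \ref{lem:net} now gives the network, since $(3d_H+2)(q+1)^{d_H}\le r$.
\end{proof}

\subsubsection{3D Leray-Hopf Solutions}

\begin{proof}[Proof of Theorem \ref{thm:3D}]
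(a) By Lemma \ref{lem:dense}, there is a step operator $\Phi$, of some type $(n,m,J)$, with $\E\|\Phi(x)-\Psi(x)\|_Y^2<\epsilon$. Put $d_Y=\max\{m,J\}$. Put $d_H=D$ under Assumption \ref{low}, and $d_H=n$ otherwise. Then $\Phi$ has type $(d_H,d_Y,d_Y)$, and Lemma \ref{lem:net} applies.

(b) The preceding proof used $d=2$ only to obtain $L_\Psi<\infty$. Under Assumption \ref{low}, the first expectation in \eqref{dims} vanishes for $d_H=D$.
\end{proof}

\begin{remark}
Part (a) has the dependence of parameters required in \cite[Theorem 2.8]{WY}, but its bound on $r$ comes from enlarging $d_Y$ and gives no rate in $\epsilon$. The explicit bound \eqref{size} needs $L_\Psi<\infty$, which we do not claim in 3D.

In \cite{WY}, finiteness of $L_\Psi$ is deduced from the assertion that a solution starting in $\operatorname{span}\{w_1,\dots,w_D\}$ equals its $D$-th Galerkin approximation. That assertion fails in general. Write $z$ for the space variable. The field $u_0=(\sin z_2,0,\sin z_1)$ lies in the first eigenspace, for which $D=12$, whereas
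\[
(u_0\cdot\nabla)u_0=(0,0,\cos z_1\sin z_2)
\]
is a Stokes eigenfunction with eigenvalue $2$. The solution starting from any nonzero multiple of $u_0$ therefore leaves the first eigenspace at once. Part (a) avoids this step, since it uses the equation only through \eqref{energy}.
\end{remark}

\begin{remark}\label{rem:time}
Lemmas \ref{lem:dense}, \ref{lem:grid} and \ref{lem:net} hold for any Hilbert space $Y$ with an orthogonal basis $(e_j)_{j\ge1}$. Fix $t\in(0,T]$, and let $\Psi_t(x)$ be the value at time $t$ of the weakly continuous representative of $\Psi(x)$. The map $\Psi_t:B\to H$ is bounded by $R$. It is Borel, because its coordinates are limits of time averages of those of $\Psi$. In 2D it is Lipschitz by \eqref{stab}. Both theorems therefore hold for $\Psi_t$, with the norm of $H$ and the decoder $b\mapsto\sum_jb_jw_j$.

By \eqref{energy} and Tonelli's theorem, $\Psi_t\in L^2(\PP;V)$ for almost every $t$. For those $t$, the conclusion of Theorem \ref{thm:3D}(a) also holds in the norm of $V$, in both dimensions.
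\end{remark}

\end{document}
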